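# Spectral limits of the free energy equivalence between mean-field and nonuniformly diluted two-body spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okuyama and Ohzeki proved that uniform Bernoulli dilution with diverging degree does not change the free energy of a mean-field spin glass, for any bounded discrete spin. We study how far uniformity can be relaxed for two-body interactions. Edges are independent, all sites have the same diverging expected degree, and $\lambda$ is the largest modulus of a nontrivial eigenvalue of the normalized matrix of edge probabilities. For spins with finitely many values in $[-1,1]$, inverse temperature $\beta$ and coupling bias $J_0$, we prove that the equivalence holds when $\lambda\le(100\beta^2+40\beta|J_0|)^{-1}$. For fixed $J_0$ below a negative absolute constant, this is optimal as $\beta\to\infty$ up to a factor of order $\log^2\beta$. For $J_0=0$, we construct counterexamples with $\lambda=O(\beta^{-1/2})$, and counterexamples with symmetric spins and $\lambda=O(\beta^{-1/28})$. Thus, even without bias, no fixed positive bound on $\lambda$ guarantees the equivalence for all discrete spins and temperatures. The optimal exponent for $J_0=0$ is left open.

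## I. Introduction

Mean-field theory rests on the idea that a spin with many neighbors is insensitive to the graph on which it lives. Diluted models allow this idea to be tested rigorously. Bovier and Gayrard [1] confirmed it for the randomly diluted Curie–Weiss model, and Guerra and Toninelli [2] for the Viana–Bray model at large connectivity. Okuyama and Ohzeki [3] treated ferromagnets and spin glasses with any bounded discrete spin. They showed that the free energy takes its mean-field value if all edges are present independently with the same probability and the expected degree diverges.

Unequal degrees are known to change the answer [4]. For equal degrees, the results on Ising spin glasses suggest that uniformity of the dilution is unnecessary. Franz and Toninelli [5] obtained the Sherrington–Kirkpatrick (SK) free energy in the Kac limit for positive semidefinite kernels. Hachem [6] treated sparse variance profiles at high temperature. Marinari, Mourrat and Parisi [7] proved the zero-field equivalence at every temperature on all vertex-transitive graphs of diverging degree. The case of high-dimensional tori had been settled in earlier work cited there.

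Block models give similar evidence. Bates and Sohn [8] bounded the pressure of a balanced multi-species Ising or spherical model from below by that of a single-species model, and noted that they knew no example of strict inequality. Chen, Issa and Mourrat [9] proved equality for centered Ising spins.

The present study shows that the situation changes for the general spins of Ref. [3]. We measure nonuniformity by the second eigenvalue $\lambda$ of the matrix of edge probabilities and consider two-body interactions. For fixed bias and large $\beta$, the equivalence survives up to $\lambda$ of order $\beta^{-2}$. For a sufficiently negative bias, this cannot be improved by more than a factor of order $\log^2\beta$. Without bias, the equivalence fails on arbitrarily good expanders, for suitable symmetric spins and temperatures. The same construction shows that the result of Ref. [7] does not extend to all symmetric discrete spins.

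The tools are classical. The positive result adapts an argument of Latała [10, Sec. 1.4]. The counterexamples use Guerra's replica-symmetric bound [11] at fixed self-overlap, as in Ref. [12], the quadratic replica coupling of Guerra and Toninelli [13], and a greedy choice of spins in the spirit of Ref. [14]. The new ingredient is the design of the examples, in which large spins on a few small sets of sites polarize a paramagnetic bulk.

Section II defines the models and states the results. Section III proves Theorem 1, and Sec. IV proves Theorems 2 and 3. Section V discusses what remains open. Two estimates are derived in the appendices.

## II. Models and results

A *spin distribution* is a finite set $\mathcal S\subset[-1,1]$ with positive weights $\omega(s)$. It is *symmetric* if it is invariant under $s\mapsto-s$. We write $\mathrm{Tr}$ for the sum over $S\in\mathcal S^N$ with weight $\prod_i\omega(S_i)$.

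A *profile of degree $d$* is a symmetric $N\times N$ matrix $W$ with
$$
W_{ii}=0,\qquad 0\le W_{ij}\le 1/d,\qquad \sum_jW_{ij}=1 .\tag{1}
$$
The diluted spin glass is defined by
$$
H_W=-\sum_{i<j}K_{ij}\Big(\frac{J_{ij}}{\sqrt d}+\frac{J_0}{d}\Big)S_iS_j ,\tag{2}
$$
where $J_0\in\mathbb R$ and all random variables are independent. The $K_{ij}$ are Bernoulli variables with mean $dW_{ij}$. The $J_{ij}$ have a fixed law with mean zero, variance one and finite third absolute moment. Every site has expected degree $d$. The uniform profile $W^0_{ij}=1/(N-1)$, $i\ne j$, corresponds to the two-body model of Ref. [3], where $J_0\ge0$ is assumed.

The quenched free energy is
$$
f_N(W)=-\frac1{\beta N}\,\mathbb E\log\mathrm{Tr}\,e^{-\beta H_W}.\tag{3}
$$
The mean-field free energy $f_{N,\mathrm{MF}}$ is defined in the same way, with independent $\mathcal N(J_0/N,1/N)$ couplings on all pairs.

Let $\lambda(W)$ be the operator norm of $W$ on the vectors orthogonal to $\mathbf 1=(1,\dots,1)$. In every sequence of profiles below, $d\to\infty$, and $N$ may run through a subsequence of the integers. We say that the equivalence *holds* if $f_N(W)-f_{N,\mathrm{MF}}\to0$, and that it is *violated* if
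$$
\limsup\,\big(f_N(W)-f_{N,\mathrm{MF}}\big)<0 .\tag{4}
$$

Our examples are *block profiles*. Take positive rationals $n_a$ summing to one, and a symmetric nonnegative matrix $M$ with $\sum_bM_{ab}=n_a$. Divide the sites into sets $V_a$ of size $n_aN$. Put $W_{ij}=M_{ab}/(n_an_bN)$ between different blocks $V_a,V_b$, and $W_{ij}=M_{aa}/(n_a(n_aN-1))$ for distinct sites of $V_a$. For large $N$, this is a profile of any degree $d=o(N)$. Its eigenvalues are those of the matrix $(M_{ab}/\sqrt{n_an_b})$, together with eigenvalues of size $O(1/N)$.

**Theorem 1.** *For every spin distribution, $\beta>0$ and $J_0\in\mathbb R$, the condition*
$$
\limsup\lambda(W)\le\frac1{100\beta^2+40\beta|J_0|}\tag{5}
$$
*implies $f_N(W)-f_{N,\mathrm{MF}}=O(d^{-1/2})$.*

**Theorem 2.** *There are absolute constants $J_*,C>0$ with the following property. In each case below, for every sufficiently large $\beta$, the equivalence is violated by some spin distribution and sequence of block profiles of the stated kind.*

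*(i) $J_0\le-J_*$ is fixed, the spin has three values, and $\limsup\lambda(W)\le C\beta^{-2}\log^2\beta$.*

*(ii) $J_0=0$, the spin has four values, and $\limsup\lambda(W)\le C\beta^{-1/2}$.*

*(iii) $J_0=0$, the spin is symmetric with 32 values, and $\limsup\lambda(W)\le C\beta^{-1/28}$.*

*The degree may be any $d\to\infty$ with $d=o(N)$.*

Let $\lambda_c(\beta,J_0)$ be the supremum of the $\lambda\in[0,1]$ such that the equivalence holds for every spin distribution and every sequence with $\limsup\lambda(W)\le\lambda$. For fixed $J_0$ and large $\beta$, the two theorems give
$$
\frac1{101\beta^2}\le\lambda_c(\beta,J_0)\le
\begin{cases}C\beta^{-2}\log^2\beta,&J_0\le-J_*,\\ C\beta^{-1/2},&J_0=0.\end{cases}\tag{6}
$$

On a $D$-dimensional torus, the nearest-neighbor profile with $d=2D$ makes Eq. (2) the Edwards–Anderson model.

**Theorem 3.** *Let $J_0=0$. There are a symmetric spin distribution with 32 values and a $\beta>0$ for which the equivalence is violated along every sequence of nearest-neighbor tori with $D\to\infty$ and even side length at least four.*

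**Remark.** The trace in Ref. [3] has no weights. The counterexamples persist in that setting if more spin values are allowed. Replace each value $s$ by a cluster of distinct values within $\eta$ of $s$, with cardinalities proportional to $\omega(s)$ up to a factor $e^{\pm\eta}$. Up to a common additive constant, this changes the Gaussian pressure (7) below by $O(\eta)$, uniformly in $W$. Indeed, the mean and covariance of its Hamiltonian change by $O(\eta N)$. Hence Eq. (4) is preserved for small $\eta$.

## III. Proof of Theorem 1

We first pass to Gaussian couplings. Let $X_{ij}=X_{ji}\sim\mathcal N(0,W_{ij})$ be independent for $i<j$, and define the pressure
$$
A_N(W)=\frac1N\mathbb E\log\mathrm{Tr}\exp\Big(\beta\sum_{i<j}(X_{ij}+J_0W_{ij})S_iS_j\Big).\tag{7}
$$
The couplings in Eqs. (2) and (7) have the same mean. Their second moments differ by $O(W_{ij}/d)$, and their third absolute moments are $O(W_{ij}/\sqrt d)$. The first three derivatives of the logarithm of the partition function in one coupling are bounded in terms of $\beta$. Replacing the couplings one at a time and using Taylor's formula, as in the usual universality argument [15], gives
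$$
-\beta f_N(W)=A_N(W)+O(d^{-1/2}).\tag{8}
$$

Let $S^1,S^2,\dots$ be replicas, and put $x^{ab}_i=S^a_iS^b_i$. For a segment $W_t=W'+t\Delta$ with $\Delta=W-W'$, write $T_{ab}=x^{ab}\cdot\Delta x^{ab}$ and $T_a=S^a\cdot\Delta S^a$. Gaussian integration by parts gives
$$
\frac{d}{dt}A_N(W_t)=\frac1N\,\mathbb E\Big\langle\frac{\beta^2}4(T_{11}-T_{12})+\frac{\beta J_0}2T_1\Big\rangle_t ,\tag{9}
$$
where $\langle\cdot\rangle_t$ is the thermal average for $W_t$. Therefore
$$
|A_N(W)-A_N(W')|\le\frac{\beta^2+\beta|J_0|}{2N}\sum_{i,j}|W_{ij}-W'_{ij}| .\tag{10}
$$
These two formulas do not use the row sums, so $-\beta f_{N,\mathrm{MF}}=A_N(W^0)+O(1/N)$.

Now take $W'=W^0$ and $P=(\Delta^2)^{1/2}$. Then $P\mathbf 1=0$ and $|x\cdot\Delta x|\le x\cdot Px$ for all $x$. Since $\sum_{i,j}\Delta_{ij}^2=\sum_{i,j}W_{ij}^2-N/(N-1)\le N/d$, we have
$$
\|P\|\le\lambda(W)+\frac1{N-1},\qquad \operatorname{tr}P\le\frac N{\sqrt d}.\tag{11}
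$$
Define
$$
q_1=S^1\cdot PS^1,\quad q_2=x^{11}\cdot Px^{11},\quad q_3=x^{12}\cdot Px^{12},\qquad \Phi(t,u)=\sum_{a=1}^3\mathbb E\langle e^{uq_a}\rangle_t .
$$
For any function $F$ of two replicas, integration by parts gives
$$
\frac d{dt}\mathbb E\langle F\rangle_t=\mathbb E\Big\langle F\Big[\frac{\beta^2}4\Big(\sum_{a,b\le2}T_{ab}-4T_{13}-4T_{23}-2T_{33}+6T_{34}\Big)+\frac{\beta J_0}2(T_1+T_2-2T_3)\Big]\Big\rangle_t .\tag{12}
$$
The absolute values of the coefficients sum to $\Gamma=5\beta^2+2\beta|J_0|$.

Each $|T|$ in Eq. (12) is bounded by a variable $q'$ that has, under $\mathbb E\langle\cdot\rangle_t$, the law of one of $q_1,q_2,q_3$. For $u\ge0$, the inequality $q'e^{uq}\le q'e^{uq'}+qe^{uq}$ shows that $\sum_a\mathbb E\langle q'e^{uq_a}\rangle_t\le4\partial_u\Phi$. Thus $\partial_t\Phi\le4\Gamma\partial_u\Phi$, and
$$
\Phi(t,\Gamma)\le\Phi\big(t,(5-4t)\Gamma\big)\le\Phi(0,5\Gamma),\qquad 0\le t\le1.\tag{13}
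$$

At $t=0$, each of the vectors $x=S^1,x^{11},x^{12}$ is exchangeable, and its entries take at most $k=|\mathcal S|^2$ values in $[-1,1]$. Given its empirical distribution, $x$ is distributed as an i.i.d. sample from that distribution, conditioned on an event of probability at least $(N+1)^{-k}$. Hoeffding's lemma therefore gives
$$
\mathbb E\langle e^{y\cdot x}\rangle_0\le(N+1)^ke^{|y|^2/2}\qquad\text{for all }y\perp\mathbf 1 .
$$
We take $y=\sqrt{10\Gamma}P^{1/2}\mathbf z$ and average over a standard Gaussian vector $\mathbf z$. By Eqs. (5) and (11), $10\Gamma\|P\|\le3/4$ for large $N$. Hence
$$
\Phi(0,5\Gamma)\le3(N+1)^k\det(1-10\Gamma P)^{-1/2}\le3(N+1)^ke^{10\Gamma N/\sqrt d}.\tag{14}
$$
Jensen's inequality and $d\le N$ now give $\mathbb E\langle q_a\rangle_t=O(N/\sqrt d)$, uniformly in $t$. The derivative (9) is therefore $O(d^{-1/2})$, which proves Theorem 1. ∎

## IV. Proofs of Theorems 2 and 3

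We work at an inverse temperature $\gamma<1$ and allow spins larger than one. If the largest spin has magnitude $L_1$, multiplying all spins by $\sqrt{\gamma/\beta}$ gives the same model at any $\beta\ge\gamma L_1^2$, with spins in $[-1,1]$. By Eq. (8), it suffices to treat the Gaussian pressure $A_N(W)$.

The spin takes the values $\pm1$ with weight one. It also takes *large values* $L_1>\dots>L_K>1$ with weights $e^{-\kappa_1},\dots,e^{-\kappa_K}$. This is the *one-sided* version. The *symmetric* version also includes $-L_k$ with weight $e^{-\kappa_k}$. We compare both pressures with the paramagnetic value
$$
A_0=\log2+\gamma^2/4 .
$$

Let $z$ be a standard Gaussian variable. Put $\zeta=z$ in the one-sided version and $\zeta=|z|$ in the symmetric version. Define $t_\varepsilon$ by $\Pr[\zeta\ge t_\varepsilon]=\varepsilon$, and set
$$
g(\varepsilon)=\varepsilon^{-1/2}\,\mathbb E[\zeta;\,\zeta\ge t_\varepsilon],\qquad s(\varepsilon)=\varepsilon\log(2e/\varepsilon),
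$$
with $g(0)=s(0)=0$. Then
$$
0\le g(\varepsilon)\le\min\big(1,\sqrt{2s(\varepsilon)}\big),\qquad s(\varepsilon)-u\varepsilon\le2e^{-u}.\tag{15}
$$
The upper bounds on $g$ follow from the Cauchy–Schwarz inequality, and from Jensen's inequality with $\mathbb Ee^{u\zeta}\le2e^{u^2/2}$. The last bound follows by maximizing over $\varepsilon$.

We use two estimates. The first bounds the mean-field pressure from above. Let $\varepsilon_k$ denote the fraction of spins of magnitude $L_k$, and put $\rho_k=\varepsilon_kL_k^2$ and $\rho=\sum_k\rho_k$. For $J_0\le0$, Appendix A shows that
$$
\limsup\,(-\gamma f_{N,\mathrm{MF}})\le A_0+\sup_{\varepsilon_1,\dots,\varepsilon_K\in[0,1]}\Psi,\tag{16}
$$
where
$$
\Psi=\sum_k\Big[s(\varepsilon_k)-\kappa_k\varepsilon_k+\gamma\sqrt{\rho\rho_k}\,g(\varepsilon_k)\Big]+\mathbb E\log\cosh(\gamma\sqrt\rho\,z)-R .\tag{17}
$$
Here $R=\frac12\gamma|J_0|(\varepsilon_1L_1-1)_+^2$ in the one-sided version, and $R=0$ in the symmetric version.

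The second estimate gives the response of a paramagnet to weak fields. Let $B$ be a set of $(1-n)N$ sites, and let $\Omega=\{\tau\in\{\pm1\}^B:|\sum_i\tau_i|\le1\}$. Let $h_i\sim\mathcal N(0,v_i)$ be independent of each other and of the couplings inside $B$. Appendix B shows that
$$
\mathbb E\log\sum_{\tau\in\Omega}\exp\Big(\gamma\sum_{\substack{i<j\\ i,j\in B}}X_{ij}\tau_i\tau_j+\sum_{i\in B}h_i\tau_i\Big)\ge N(A_0-2n)+\frac12\sum_iv_i-c_\gamma\sum_iv_i^2-o(N).\tag{18}
$$
The constant $c_\gamma$ depends only on $\gamma$, and the error is uniform in the $v_i$.

### A. Case where $J_0\le-J_*$

Take the one-sided version with $\gamma=1/2$, $K=1$, a large integer $L_1=L$, and $\kappa_1=\gamma^2L^2/2+u$. The number $u$ is chosen below. Writing $\varepsilon=\varepsilon_1$, we have
$$
\Psi=s(\varepsilon)-u\varepsilon+\big[\gamma\rho g(\varepsilon)-\Lambda(\rho)-R\big],\qquad \Lambda(\rho)=\frac{\gamma^2\rho}2-\mathbb E\log\cosh(\gamma\sqrt\rho\,z).
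$$
The function $\Lambda$ is positive and continuous for $\rho>0$. It is of order $\rho^2$ at zero and of order $\rho$ at infinity. Hence $\Lambda(\rho)\ge c_1\min(\rho,\rho^2)$ for an absolute constant $c_1>0$.

Choose $\varepsilon_0>0$ with $g\le c_1$ on $[0,\varepsilon_0]$, and set $J_*=8/\varepsilon_0$. For $L\ge2/\varepsilon_0$, the bracket in $\Psi$ is at most $s(\varepsilon)/(2c_1)$, for the following reasons.

- If $\rho\le1$, then $\rho g(\varepsilon)\le\rho\sqrt{2s(\varepsilon)}\le c_1\rho^2+s(\varepsilon)/(2c_1)$.
- If $\rho>1$ and $\varepsilon\le\varepsilon_0$, then $\rho g(\varepsilon)\le\Lambda(\rho)$.
- If $\varepsilon>\varepsilon_0$, then $(\varepsilon L-1)^2\ge\varepsilon_0\rho/4$, so $R\ge\gamma\rho$.

Put $c_2=1+1/(2c_1)$ and $u=5c_2\log L$. Equation (15) gives
$$
\sup\Psi\le\sup_\varepsilon\big(c_2s(\varepsilon)-u\varepsilon\big)\le2c_2L^{-5}.\tag{19}
$$

For the diluted model, take two blocks $V$ and $B$ with fractions $n=L^{-4}$ and $1-n$. Set
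$$
M_{11}=\ell n,\qquad M_{12}=(1-\ell)n,\qquad \ell=(32u/L^2)^2,
$$
and let the row sum determine $M_{22}$. The nontrivial eigenvalue of the block matrix is $(\ell-n)/(1-n)$, which lies in $[0,\ell]$ for large $L$.

We bound the trace from below by fixing the spins on $V$ and summing over $\Omega$ on $B$. Split $V$ into equal halves $V'$ and $V''$, and put $S_j=L$ on $V'$. For $i\in V''$, let $y_i=L\sum_{j\in V'}X_{ij}$. Put $S_i=L$ if $y_i>0$, and $S_i=-1$ otherwise. Let $\hat\rho N/L^2$ be the number of large spins, so that $\hat\rho\le nL^2$. The exponent has four contributions.

1. *Centered couplings inside $V$.* The variance of $y_i$ is at least $\ell L^2/2$, so $\mathbb E[y_iS_i]\ge L^2\sqrt\ell/4$. The couplings inside each half are independent of the chosen spins. The expected contribution is at least $\gamma(nN/2)L^2\sqrt\ell/4=2unN$.
2. *Weights.* Their logarithm is at least $-\gamma^2\hat\rho N/2-unN$.
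3. *Bias.* The terms inside $V$ contribute at least $-|J_0|\ell L^2nN$. The terms that involve $B$ sum to $O(1)$ on $\Omega$.
4. *The bulk.* Given the spins on $V$, the fields $h_i=\gamma\sum_{j\in V}X_{ij}S_j$, $i\in B$, are independent and Gaussian. Their variances satisfy $\sum_iv_i\ge\gamma^2(1-\ell)\hat\rho N$ and $v_i\le nL^2$. In particular, $\sum_iv_i^2\le nN$.

We apply Eq. (18) conditionally on the spins in $V$. The term $\frac12\sum_iv_i$ cancels the leading cost of the weights, up to $\ell L^2nN$. Hence
$$
\liminf A_N(W)\ge A_0+n\big[u-2-c_\gamma-(1+|J_0|)\ell L^2\big]\ge A_0+L^{-4}\tag{20}
$$
for large $L$, because $u\to\infty$ and $\ell L^2\to0$. This exceeds the mean-field bound given by Eqs. (16) and (19).

Given a large $\beta$, take $L=\lfloor\sqrt{2\beta}\rfloor$. Then $\gamma L^2\le\beta$ and $\ell=O(\beta^{-2}\log^2\beta)$. This proves Theorem 2(i).

### B. Case where $J_0=0$

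Without bias, we make the large values costly enough to be suppressed in the mean-field model. We recover this cost with a chain of layers, each of which supplies a field to the next.

Let $\chi=\max g=g(\varepsilon_*)$. Take $K=2$ in the one-sided version and $K=15$ in the symmetric version. We claim that
$$
\frac12<\chi<\frac K{K+1}.\tag{21}
$$
In the one-sided version, let $\varphi$ be the standard Gaussian density and $t=t_\varepsilon$. Jensen's inequality gives
$$
\varepsilon=\varphi(t)\int_0^\infty e^{-tx-x^2/2}dx\ge\varphi(t)\sqrt{\pi/2}\,e^{-t\sqrt{2/\pi}} .
$$
Hence $g(\varepsilon)^2=\varphi(t)^2/\varepsilon\le e^{1/\pi}/\pi<0.438<(2/3)^2$. Also, $g(1/2)=\pi^{-1/2}>1/2$. In the symmetric version, $g(\varepsilon)$ is $\sqrt2$ times the one-sided value at $\varepsilon/2$, and $0.876<(15/16)^2$. This proves Eq. (21).

**Proposition 4.** *Let $J_0=0$, let $K$ be as above, and let $a\in(0,1)$. There are $\gamma,\delta\in(0,1)$ and $c>0$ with the following property. Let $n_1,\dots,n_{K+1}>0$ satisfy $n_k\le\delta n_{k+1}$ and $n_{K+1}\ge a$. Then there are large values and weights, with $L_1^2=c/n_1$, for which the equivalence is violated at inverse temperature $\gamma$ along every sequence of profiles that has disjoint sets $V_k$ of size $n_kN$ with*
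$$
(1-\delta)\frac{n_k}{n_{k+1}}\le\sum_{j\in V_k}W_{ij}\le\frac{n_k}{n_{k+1}}\qquad(i\in V_{k+1},\ 1\le k\le K).\tag{22}
$$

*Proof.* Consider
$$
G=(1-\delta_0)\Big[\gamma\chi\sum_{k=1}^{K-1}k(k+1)+\frac{\gamma^2K^2}2\Big]-\gamma(\chi+3\xi)\sum_{k=1}^Kk^2 .\tag{23}
$$
At $\gamma=1$ and $\xi=\delta_0=0$, this equals $K[K-(K+1)\chi]/2$, which is positive by Eq. (21). Fix $\gamma<1$ and $\xi,\delta_0>0$ with $G>0$. Next, fix $w>0$ so small that $c_\gamma\big(wK^2/(\varepsilon_*a)\big)^2\le Gw/4$. Define
$$
L_k^2=\frac{wk^2}{\varepsilon_*n_k},\qquad \kappa_k=\gamma(\chi+3\xi)L_k^2 .\tag{24}
$$
The number $\delta\le\delta_0$ is chosen last. We have $L_{k+1}^2\le4\delta L_k^2$ and $L_K^2\ge w/\delta$.

*Upper bound for the mean-field model.* Fix $\eta>0$ with $Kg\le\xi$ on $[0,\eta]$. Suppose first that all $\varepsilon_k\le\eta$. Using $\log\cosh x\le x^2/2$, $\chi>1/2$ and Eq. (15), we find
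$$
\Psi\le\sum_ks(\varepsilon_k)-\gamma\xi\rho\le2Ke^{-\gamma\xi L_K^2}.
$$

Otherwise, let $j$ be the smallest index with $\varepsilon_j>\eta$. Then $\rho\ge\eta L_j^2\ge\eta w/\delta$. For $k>j$, we have $\rho_k\le L_k^2\le4\delta\rho/\eta$. Treating $k<j$, $k=j$ and $k>j$ separately gives, for small $\delta$,
$$
\sum_k\sqrt{\rho_k}\,g(\varepsilon_k)\le\sqrt\rho\,\big(\xi+\chi+2K\sqrt{\delta/\eta}\big)\le\sqrt\rho\,(\chi+2\xi).
$$
Since $s\le2$ and $\log\cosh x\le|x|$, it follows that $\Psi\le2K+\gamma\sqrt\rho-\gamma\xi\rho$. This is negative for small $\delta$.

Combining the two cases, we obtain for small $\delta$
$$
\limsup\,(-\gamma f_{N,\mathrm{MF}})\le A_0+Gw/4 .\tag{25}
$$

*Lower bound for the diluted model.* We choose the spins on $V=V_1\cup\dots\cup V_K$ layer by layer. For $i\in V_1$, let $z_i$ be auxiliary independent standard Gaussian variables. For $i\in V_{k+1}$ with $k<K$, put
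$$
y_i=\sum_{j\in V_k}X_{ij}S_j,\qquad Q_i=\sum_{j\in V_k}W_{ij}S_j^2,\qquad z_i=y_i/\sqrt{Q_i}.
$$
Let $\zeta_i$ be $z_i$ or $|z_i|$, according to the version. If $\zeta_i\ge t_{\varepsilon_*}$, give site $i$ the large value of its layer, with the sign of $z_i$ in the symmetric version. Otherwise put $S_i=\operatorname{sign}z_i$.

Each layer uses new couplings. Its variables $z_i$ are therefore independent standard Gaussians, independent of the earlier layers. For $i\in V_{k+1}$, Eqs. (22) and (24) give
$$
\mathbb E[z_iS_i]\ge\chi\sqrt{\varepsilon_*}L_{k+1},\qquad \mathbb EQ_i\ge(1-\delta)\frac{wk^2}{n_{k+1}},\qquad \operatorname{Var}Q_i=O(1/d).
$$
Consequently,
$$
\frac1N\sum_{i\in V_{k+1}}\mathbb E[y_iS_i]\ge(1-\delta)\chi wk(k+1)-o(1).
$$
The other couplings inside $V$ are independent of the chosen spins and contribute zero on average. The expected logarithm of the weights is $-\gamma(\chi+3\xi)wN\sum_kk^2$.

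Let $B$ be the complement of $V$, and restrict its spins to $\Omega$. The couplings between $V$ and $B$ are centered and independent of the chosen spins. By Jensen's inequality, we may discard all of them except those between $V_K$ and $V_{K+1}$. Given the spins on $V$, the remaining ones produce independent Gaussian fields on $V_{K+1}$, with variances $v_i=\gamma^2\sum_{j\in V_K}W_{ij}S_j^2$. By Eq. (22),
$$
\mathbb E\sum_iv_i\ge\gamma^2(1-\delta)wK^2N,\qquad v_i\le\frac{wK^2}{\varepsilon_*a}.
$$
Since $|V|\le K\delta N$, Eqs. (18) and (23) give, for small $\delta$,
$$
\liminf A_N(W)\ge A_0+Gw-\frac{Gw}4-2K\delta\ge A_0+\frac{Gw}2 .
$$
Comparison with Eq. (25) proves the proposition. ∎

*Proof of Theorem 2(ii) and (iii).* Apply Proposition 4 with $a=1/2$. Fix a rational $\nu\in(0,\delta/4]$, and let $\theta\in(0,\delta/2]$ be a small rational. Put $n_k=\nu\theta^{K-k}$ for $k\le K$, and $n_{K+1}=1-\sum_{k\le K}n_k\ge1/2$. Let $M$ be tridiagonal, with
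$$
M_{k,k+1}=(1-\theta)n_k\quad(k<K),\qquad M_{K,K+1}=(1-\theta-\nu)\nu .
$$
The row sums determine the diagonal entries:
$$
M_{11}=\theta n_1,\quad M_{kk}=\theta^2n_k\ \ (1<k<K),\quad M_{KK}=\nu(\nu+\theta^2),\quad M_{K+1,K+1}=(1-\nu)^2+O(\theta).
$$
They are nonnegative, and the hypotheses of Proposition 4 hold.

The matrix $(M_{ab}/\sqrt{n_an_b})$ differs by $O(\sqrt\theta)$ from the orthogonal projection onto $(0,\dots,0,\sqrt\nu,\sqrt{1-\nu})$. Weyl's inequality gives $\limsup\lambda(W)=O(\sqrt\theta)$.

Finally, $L_1^2=c/(\nu\theta^{K-1})$. For large $\beta$, we can therefore take $\theta$ of order $\beta^{-1/(K-1)}$ with $\gamma L_1^2\le\beta$. The choice $K=2$ gives (ii), and $K=15$ gives (iii). ∎

### C. Case where the graph is a high-dimensional torus

Take the symmetric version and $a=1/(2(K+1)!)$. For large $m$ of the form $2^j-1$, there is a binary BCH code of length $m$ with minimum distance at least $2K+3$ and at least $2^m/(m+1)^{K+1}$ words [16]. We fix $m$ before letting $D\to\infty$.

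By Eq. (10), we may replace the nearest-neighbor profile by the profile that uses only the first $m\lfloor D/m\rfloor$ directions. Divide these directions into $m$ equal groups. Map each site to the word in $\{0,1\}^m$ formed by the parities of its coordinate sums over the groups. All words have equally many preimages, and a step according to $W$ flips a uniformly chosen bit.

For $1\le k\le K+1$, let $V_k$ consist of the sites whose word has distance $k$ from the code. The balls of radius $K+1$ around the codewords are disjoint. Hence
$$
\frac{n_k}{n_{k+1}}=\frac{k+1}{m-k},\qquad \sum_{j\in V_k}W_{ij}=\frac{k+1}m\quad(i\in V_{k+1}),\qquad n_{K+1}\ge\frac{\binom m{K+1}}{(m+1)^{K+1}} .
$$
For large $m$, the hypotheses of Proposition 4 hold. The numbers $n_k$ depend neither on $D$ nor on the side length. This proves Theorem 3. ∎

## V. Discussions

For two-body interactions, the equivalence of Okuyama and Ohzeki extends to all profiles with $\lambda(W)\to0$. At a given temperature, it even extends to a fixed interval of values of $\lambda(W)$. However, Theorem 2 shows that $\lambda(W)\to0$ cannot be replaced by any fixed positive bound if the conclusion is to cover all discrete spins and temperatures. This remains true for unbiased couplings and symmetric spins.

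In the examples, the gain comes from a nonuniform self-overlap $S_i^2$, a degree of freedom that Ising spins lack. The gain in Theorem 2(i) is not due to antiferromagnetic order. The nontrivial block eigenvalue is positive there, and the bias is used only to exclude a mean-field phase with a high density of large spins.

The threshold is determined up to logarithms only for $J_0\le-J_*$, a sign of the bias not considered in Ref. [3]. For $J_0=0$, Eq. (6) leaves the decay exponent of $\lambda_c$ between $1/2$ and $2$. We have not constructed counterexamples for other values of $J_0$, and we have not treated interactions among three or more spins. Finally, $\lambda_c$ describes the worst profile with a given second eigenvalue. It remains open which individual sequences of profiles satisfy the equivalence for every spin distribution.

## Appendix A: Derivation of Eq. (16)

There are at most $(N+1)^K$ possible vectors $(\varepsilon_1,\dots,\varepsilon_K)$. By Gaussian concentration, the pressure is at most the largest of the corresponding restricted pressures, plus $o(1)$.

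Fix one such vector, and let $\Sigma$ be its set of configurations. On $\Sigma$, we have $|S|^2=Nr$ with $q:=r-1\in[0,\rho]$, and the weight equals $\exp(-N\sum_k\kappa_k\varepsilon_k)$. In the one-sided version, $N^{-1}\sum_iS_i\ge\varepsilon_1L_1-1$. In both versions, the bias therefore contributes at most $-NR+O(1)$ to the exponent.

Adding independent Gaussian diagonal couplings can only increase the pressure. We may thus assume that the random part of the exponent has covariance $\gamma^2NR_{12}^2/2$, where $R_{12}=S^1\cdot S^2/N$. We interpolate from the field $\gamma\sqrt q\sum_iz_iS_i$, with independent standard Gaussian $z_i$, to this process. The derivative of the pressure is
$$
\frac{\gamma^2}4\Big[(r-q)^2-\mathbb E\big\langle(R_{12}-q)^2\big\rangle\Big]\le\frac{\gamma^2}4 .
$$

It remains to bound $N^{-1}\mathbb E\log\sum_{S\in\Sigma}\exp(\gamma\sqrt q\sum_iz_iS_i)$. The positions and signs of the large spins can be chosen in at most $\exp(N\sum_ks(\varepsilon_k))$ ways. For each choice, the sum over the spins $\pm1$ is at most $\prod_{i=1}^N2\cosh(\gamma\sqrt q\,z_i)$.

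The spins of magnitude $L_k$ contribute to the exponent at most $\gamma\sqrt qL_k$ times the sum of the $\varepsilon_kN$ largest $\zeta_i$. For every $t$, this sum is at most $\varepsilon_kNt+\sum_i(\zeta_i-t)_+$. Optimizing the expectation over $t$ gives $N\sqrt{\varepsilon_k}\,g(\varepsilon_k)$.

These bounds are nondecreasing in $q$. Replacing $q$ by $\rho$ and adding the terms gives Eqs. (16) and (17).

## Appendix B: Derivation of Eq. (18)

Let $U(\tau)$ be the exponent in Eq. (18), and let $W_B$ be the restriction of $W$ to $B$. With $x_i=\tau_i^1\tau_i^2$, the covariance of $U$ is
$$
\mathcal C(x)=\frac{\gamma^2}2\,x\cdot W_Bx+v\cdot x .
$$
For $0\le t\le1$, define
$$
Z_t=\frac1{|\Omega|}\sum_{\tau\in\Omega}e^{\sqrt tU(\tau)-t\mathcal C(\mathbf 1)/2},\qquad \phi(t)=-\mathbb E\log Z_t .
$$
Then $\phi(0)=0$ and $\phi'(t)=\frac12\mathbb E\langle\mathcal C(x)\rangle_t$.

Fix $u>0$ with $(1+u)\gamma^2<1$, and put $\vartheta=t+u$. Two applications of Jensen's inequality, together with $|\Omega|\ge2^{|B|}/(N+1)$, give
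$$
2u\phi'(t)\le2\phi(t)+\log\mathbb E\big[Z_t^2\langle e^{u\mathcal C}\rangle_t\big]\le2\phi(t)+2\log(N+1)+\log\mathbb E_xe^{\vartheta\mathcal C(x)},
$$
where $\mathbb E_x$ is the uniform average over $\{\pm1\}^B$.

Let $P=(W_B^2)^{1/2}$, so that $\|P\|\le1$ and $\operatorname{tr}P\le N/\sqrt d$. We bound $x\cdot W_Bx$ by $x\cdot Px$, linearize with a standard Gaussian vector $\mathbf z$, and use $\cosh y\le e^{y^2/2}$. This yields
$$
\begin{aligned}
\mathbb E_xe^{\vartheta\mathcal C(x)}&\le\mathbb E\exp\Big(\frac12\big|\gamma\sqrt\vartheta P^{1/2}\mathbf z+\vartheta v\big|^2\Big)\\
&=\det(1-\vartheta\gamma^2P)^{-1/2}\exp\Big(\frac{\vartheta^2}2\,v\cdot(1-\vartheta\gamma^2P)^{-1}v\Big).
\end{aligned}
$$
The logarithm of the right-hand side is at most a constant depending on $\gamma$ times $N/\sqrt d+|v|^2$. Gronwall's inequality then gives
$$
\phi(1)\le c_\gamma\big(|v|^2+N/\sqrt d+\log(N+1)\big).
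$$

The left-hand side of Eq. (18) equals $\log|\Omega|+\mathcal C(\mathbf 1)/2-\phi(1)$. Finally, $\log|\Omega|\ge(1-n)N\log2-\log(N+1)$ and $\mathbf 1\cdot W_B\mathbf 1\ge(1-2n)N$. Since $\log2+\gamma^2/2<2$, Eq. (18) follows.
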